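# When LoRA Stops Being a KL Regularizer: A Critical Rank for GRPO in Single-Layer Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) has been proposed as a substitute for the KL penalty in Group Relative Policy Optimization (GRPO). We show that this substitution has a sharp limit in single-layer policies trained by constant-step SGD with mean-centered advantages. For a sigmoid layer with Gaussian inputs, linear labels and a frozen orthonormal down-projection, the critical rank is
$$r_c=1+\frac{12G}{G+1}\cdot\frac m\eta .$$
Here $G$ is the group size, $\eta$ the learning rate, and $m$ the base model's mean margin in the directions that the adapter cannot see. Below $r_c$, every moment of the symmetrized KL divergence to the reference stays bounded for all time. Above $r_c$, this divergence grows like $t^{1/3}$ almost surely, and the base logits cease to affect the policy. The formula follows from a stability criterion for general finite response sets, base models and bounded rewards, under smoothness and tail assumptions. We also find the exact critical rank of a matrix-valued softmax adapter with isotropic, task-independent features. When both factors are trained at large width $k$, with a unit-variance initial down-projection, the sigmoid transition persists for $o(k^2)$ steps. Finally, for one sigmoid output with task-independent adapter features, no coefficient on the usual reverse KL penalty prevents collapse at high rank, whereas every exact forward KL penalty does.

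## 1 Introduction

Reinforcement fine-tuning of language models usually includes a KL penalty that holds the policy near a reference model, at the price of evaluating that model on every rollout. The paper *LoRA as an Implicit KL Regularizer in GRPO Fine-Tuning: From Theory to Practice* (henceforth LIKR) proposes that a low-rank adapter (Hu et al., 2022) makes the penalty unnecessary. In its ablation, unpenalized full fine-tuning falls to zero reward, while a rank-16 adapter does equally well with or without the penalty. Its theorem bounds the KL divergence of a single sigmoid layer by a quantity that increases with rank. That bound is doubly exponential in the number of steps, so it cannot distinguish a stable run from a collapsing one. How much rank can be used before the protection fails remains open.

We answer this question for single-layer policies by analyzing the stochastic iterates over an infinite horizon. Once the adapter is large, almost all the gradient comes from prompts on which it is nearly indifferent between two responses. On those prompts the base model breaks the tie. If it tends to do so correctly, the reward gradient shrinks the adapter. Meanwhile, sampling noise in the remaining $r-1$ directions inflates it. Both effects decay at the same rate as the adapter grows, and the rank determines which one wins.

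Our contributions are as follows. First, for a frozen down-projection and smooth, light-tailed features, we turn this competition into a criterion for stability or almost-sure collapse (Theorem 1). Second, we evaluate it exactly for a Gaussian sigmoid layer and extend it to an isotropic softmax layer (Theorems 2 and 3). Third, we show that the sigmoid threshold also governs training of both factors over polynomially long horizons at large width (Theorem 4). Last, we determine how an explicit KL penalty moves the threshold for one sigmoid output with task-independent adapter features (Theorem 5).

## 2 Related Work

Sun et al. (2023) and LIKR report stable LoRA training without a KL term, while Kazakov & Javat (2026) observe an abrupt failure of KL-free GRPO between ranks 64 and 128. Kalajdzievski (2023) and Chen et al. (2026) derive rank scalings that keep individual updates of constant order. Liu et al. (2026) study how fitting and gradient noise shape the adapter spectrum, over a finite window in a regression surrogate for GRPO. For tabular bandits, stochastic policy gradient converges at every constant learning rate (Mei et al., 2024). Huang et al. (2026) identify a loss of coverage that occurs even with exact gradients. To our knowledge, no earlier work gives an exact rank threshold between permanent stability and almost-sure collapse.

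Several of our ideas have precedents. High-dimensional analyses of online perceptrons exhibit noise-driven norm growth, critical learning rates and the exponent $1/3$ (Biehl & Schwarze, 1995; Engel & Van den Broeck, 2001). Patel et al. (2025) bring that approach to policy learning, and we borrow their task in which every decision must be correct. Here the dimension is finite and the restoring force comes from a frozen base model. Our drift arguments follow Lamperti (1960) and Menshikov et al. (2016), including the use of an angular correction to a radial Lyapunov function. The uniform moment bound adapts the last-exit argument of Pemantle & Rosenthal (1999).

GRPO (Shao et al., 2024) samples $G\ge2$ responses per prompt. As in LIKR, we use the advantages $\hat A_i=R_{y_i}-\frac1G\sum_jR_{y_j}$. With one update per group, the importance ratios equal one and clipping is inactive. The ascent direction is then
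$$\frac1G\sum_{i=1}^G\hat A_i\nabla\log\pi(y_i)-\beta\,\nabla D_{\rm KL}(\pi\,\|\,\pi_0),$$
where we use the exact gradient of the penalty on the sampled prompt.

## 3 Problem Setting

The adapted layer is $W_0+BA$, with $B\in\mathbb R^{d\times r}$, $A\in\mathbb R^{r\times k}$, $r\ge2$ and $B_0=0$. Except where stated, $A$ is frozen and each prompt reads one row $b$ of $B$. The rows then evolve separately, so we follow one.

Responses form a set $\mathcal Y\subset\{0,1\}^n$, such as one-hot encodings of token sequences. A prompt supplies base logits $\ell\in\mathbb R^{\mathcal Y}$, rewards $R\in[0,1]^{\mathcal Y}$ and layer inputs $X\in\mathbb R^{k\times n}$. With adapter features $\Xi=AX$, the policy is
$$\pi_b(y)\propto\exp(\ell_y+S_y),\qquad S_y=b^\top\Xi y .$$
The base logits may come from any frozen model. The case $n=1$ is a sigmoid output, as in LIKR.

Each step draws a fresh prompt and a fresh group. Since the advantages sum to zero, the update is
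$$b_{t+1}=b_t+\eta Z_t,\qquad Z=\Xi(g-\beta h),\tag{1}$$
$$g=\frac1G\sum_i\hat A_iy_i,\qquad h=\sum_{\{y,y'\}}\pi_b(y)\pi_b(y')(S_y-S_{y'})(y-y').$$
KL-free training is $\beta=0$. A scale factor $\alpha/r$ on $BA$ amounts to replacing $\eta$ by $(\alpha/r)^2\eta$.

On a finite response set, $D_{\rm KL}(\pi_b\|\pi_0)$ stays bounded even after a collapse. We therefore measure drift by the symmetrized divergence, averaged over prompts:
$$K(b)=\mathbb E\big[D_{\rm KL}(\pi_b\|\pi_0)+D_{\rm KL}(\pi_0\|\pi_b)\big]=\mathbb E\big[b^\top\Xi(\mathbb E_{\pi_b}y-\mathbb E_{\pi_0}y)\big].\tag{2}$$

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $\rho$, $\theta$ | Norm and direction of $b$ |
| $y(\theta)$ | $\arg\max_y\theta^\top\Xi y$, the response chosen by the adapter alone |
| $c_1$, $c_2$ | $(G-1)/G$ and $(G^2-1)/(6G^2)$ |
| $\mathbb E_t$, $\Delta$ | Expectation given the past, and one-step increment |
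| $c$, $C$ | Positive constants independent of $t$ and $b$ |

Our question is the following.

> *At which ranks does $K(b_t)$ remain bounded for all time, and what happens at the other ranks?*

## 4 Theoretical Analysis of Stochastic GRPO Updates

We begin with a drift criterion for processes that move less often as they grow.

**Proposition 1** (From Drift to Long-Run Behavior). *Let $V_t\ge1$ and $a_t\in[V_t^{-1/2},C]$ be adapted, with $V_0$ fixed and $\mathbb E_t|\Delta V|^q\le C_qa_t$ for all $q\ge1$. Let $\varepsilon,L>0$.*

*(a) If $\mathbb E_t\Delta V\le-\varepsilon a_t$ whenever $V_t\ge L$, then $\sup_t\mathbb EV_t^q<\infty$ for all $q$.*

*(b) Suppose $\mathbb E_t\Delta V\ge\varepsilon a_t$ whenever $V_t\ge L$. There is $L_1$ such that, if $\mathbb P_t(V_{t+1}>2L_1)\ge p>0$ whenever $V_t<L_1$, then*
$$\mathbb P\big(V_t\ge ct^{2/3}\text{ for all }t\ge T\big)\ge1-CT^{-2/3},$$
*and $V_t=O(\sum_{s<t}a_s)$ almost surely.*

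*The moment and probability bounds depend only on the constants in the hypotheses.*

*Proof.* (a) Put $U=V^{3/2}$. Taylor's formula gives $|\Delta U-\frac32V^{1/2}\Delta V|\le CV^{-1/2}(\Delta V)^2$. For $t>s$ let $Y_t=U_t+\varepsilon(t-s-1)/2$. Since $aV^{1/2}\ge1$, for large $V$ we have
$$\mathbb E_t\Delta Y\le-\tfrac\varepsilon2aV^{1/2},\qquad \mathbb E_t|\Delta Y|^j\le C_jaV^{j/2}.$$
As $V^{1/2}/Y\le1/V$, the binomial theorem gives, for integers $q\ge2$,
$$\mathbb E_t\Delta(Y^q)\le aV^{1/2}Y^{q-1}(-q\varepsilon/2+C/V).$$
This is nonpositive above some level $L'>V_0$.

Let $E_{s,t}$ be the event that $s<t$ is the last time up to $t$ at which $V<L'$. Then $\mathbb E[Y_t^q;E_{s,t}]\le\mathbb E[U_{s+1}^q;V_s<L']\le C$. Hence $\mathbb E[U_t^{q-2};E_{s,t}]\le C(t-s)^{-2}$. Summing over $s$ proves (a).

(b) Separating the cases $V_{t+1}\ge V/2$ and $V_{t+1}<V/2$ gives
$$\Delta(1/V)=-\frac{\Delta V}{V^2}+\frac{(\Delta V)^2}{V^2V_{t+1}}\le-\frac{\Delta V}{V^2}+\frac{2(|\Delta V|^2+|\Delta V|^3)}{V^3}.$$
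So $1/V$ is a supermartingale above some $L_1\ge L$. From above $2L_1$, the process returns below $L_1$ with probability at most $1/2$. The number $\mathcal N$ of times with $V_t<L_1$ therefore satisfies $\mathbb P(\mathcal N>j)\le(1-p/2)^j$.

Let $\Sigma_t=\sum_{s<t}a_s$, let $\mathcal M_t$ be the martingale part of $V_t$, and fix $\lambda\ge1$. The martingale $\sum_s\Delta\mathcal M_s/(\lambda+\Sigma_{s+1})$ has total variance at most $C/\lambda$. By Doob's inequality, with probability at least $1-C/\lambda$ it stays within $\pm\varepsilon/4$, and also $\mathcal N\le\lambda$. On this event, summation by parts gives $|\mathcal M_t|\le\frac\varepsilon2(\lambda+\Sigma_t)$, so
$$\tfrac\varepsilon2\Sigma_t-C\lambda\le V_t\le C(\lambda+\Sigma_t)\qquad\text{for all }t.$$
The upper bound implies $a_t\ge c(\lambda+\Sigma_t)^{-1/2}$, and thus $(\lambda+\Sigma_t)^{3/2}\ge ct$. Taking $\lambda$ to be a small multiple of $T^{2/3}$ proves the first claim. Letting $\lambda\to\infty$ proves the second. □

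We next compute the drift of (1) under the following condition.

**Assumption 1.** *The rewards are nonconstant in $y$ with positive probability. The prompt $(\ell,R,\Xi)$ has a density $f>0$ with respect to $\nu(d\ell,dR)\,d\Xi$, where $\nu$ is a finite measure with all moments. The density is $C^1$ in $\Xi$, and both $f$ and $\|\nabla_\Xi f\|$ are at most $e^{-c_0\|\Xi\|_F}$ for some $c_0>0$.*

The features may depend on the rewards and the base logits. For a pair of responses, write
$$\delta=R_y-R_{y'},\qquad M=\ell_y-\ell_{y'},\qquad \xi=\Xi(y-y').$$
Let $T_{y,y'}(\theta)$ be the set of $\Xi$ for which both $y$ and $y'$ maximize $y''\mapsto\theta^\top\Xi y''$. It lies in a hyperplane, whose surface measure we denote by $dS$. Define the *tie average*
$$\langle\varphi\rangle_\theta=\sum_{\{y,y'\}}\frac1{\|y-y'\|}\iint_{T_{y,y'}(\theta)}\varphi(\delta,M,\xi)\,f\,dS\,d\nu,$$
and the three functions
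$$I_0=c_1\delta+\beta M,\qquad I_1=-c_1\delta M-\beta\Big(M^2+\frac{\pi^2}3\Big),$$
$$I_2=c_2\delta^2+\frac{\beta c_1\delta M}3+\beta^2\,\frac{3M^2+\pi^2-6}{18}.$$

**Proposition 2** (Updates Concentrate on Ties). *Under Assumption 1, for $\rho\ge1$ and with errors $O(\rho^{-2})$ uniform in $\theta$,*
$$\mathbb EZ\approx\frac{\langle I_0\xi\rangle_\theta}\rho,\qquad \mathbb E\,b^\top Z\approx\frac{\langle I_1\rangle_\theta}\rho,\qquad \mathbb E\|Z\|^2\approx\frac{\langle I_2\|\xi\|^2\rangle_\theta}\rho.\tag{3}$$
*For all $b$ and $q\ge1$,*
$$\mathbb E\big[\|Z\|^q+|b^\top Z|^q+1-\pi_b(y(\theta))\big]\le\frac{C_q}{1+\rho}.\tag{4}$$
*The constants in (3) and (4) depend on $f$ only through $\nu$ and $c_0$. Moreover,*
$$c\rho-C\le K(b)\le C\rho.\tag{5}$$

*Proof.* Put $\Lambda=1+\max\ell-\min\ell$, and let $\mathsf P$ denote any polynomial in $\Lambda$ and $\|\Xi\|_F$. Order the responses by decreasing $S_y$, and let $\Gamma_i$ be the gap between the first and the $i$-th score. The $i$-th response has probability $p_i\le\min(1,e^{\Lambda-\Gamma_i})\le e^{1-\Gamma_i/\Lambda}$, so
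$$(1+\Gamma_i)^qp_i\le\mathsf P e^{-\Gamma_i/(2\Lambda)}.\tag{6}$$

*Reduction to two responses.* If the lowest response in the group has position $i$, then $\|g\|\le C$ and $|b^\top\Xi g|\le\Gamma_i$, and $g=0$ when $i=1$. Together with (6) and the formula for $h$, this bounds the expectation in (4), given the prompt, by $\mathsf Pe^{-\Gamma_2/(2\Lambda)}$.

Now condition $\pi_b$ on the top two responses. The original and conditioned groups can be coupled to agree unless a lower response is drawn. Applying (6) to this event and to the terms of $h$ shows that each quantity in (3), given the prompt, changes by at most $\mathsf Pe^{-\Gamma_3/(2\Lambda)}$.

The gap $\Gamma_2/\rho$ is the absolute value of one of the linear forms $\theta^\top\Xi(y-y')$. The gap $\Gamma_3/\rho$ dominates two such forms. These are linearly independent, because no three points of $\{0,1\}^n$ are collinear, and their Gram matrix does not depend on $\theta$. Integrating against the bound on $f$ gives
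$$\mathbb E\,\mathsf Pe^{-\Gamma_2/(2\Lambda)}\le C/(1+\rho),\qquad \mathbb E\,\mathsf Pe^{-\Gamma_3/(2\Lambda)}\le C/\rho^2.$$
This proves (4) and justifies the reduction.

*Integration across a tie.* Suppose $y,y'$ are the top two responses, and put $e=y-y'$ and $v=b^\top\xi$. With $\sigma$ the sigmoid, the conditioned update is $Z=\gamma\xi$, where
$$\gamma=\delta\,\frac{N(G-N)}{G^2}-\beta\sigma'(M+v)\,v,\qquad N\sim{\rm Bin}(G,\sigma(M+v)).$$
Write $\Xi=\Xi^\circ+v\theta e^\top/(\rho\|e\|^2)$ with $\theta^\top\Xi^\circ e=0$. Then $d\Xi=dS(\Xi^\circ)\,dv/(\rho\|e\|)$. The conditional moments of $\gamma$ depend only on $(v,\delta,M)$ and are at most a polynomial in $\Lambda$ times $e^{-|v|/(2\Lambda)}$.

By the gradient bound, replacing $\Xi$ by $\Xi^\circ$ in $f$ and in $\xi$ costs $O(\rho^{-2})$. We may also replace the event that $y,y'$ are the top two by $\{\Xi^\circ\in T_{y,y'}(\theta)\}$. The two events differ only if a third response satisfies $|\theta^\top\Xi^\circ(y''-y)|\le C|v|/\rho$. This is a slab of width $O(|v|/\rho)$ within the hyperplane, so the cost is again $O(\rho^{-2})$.

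It remains to integrate over $v$. We have $\mathbb E[N(G-N)/G^2]=c_1\sigma'(M+v)$. A beta integral gives $\int\mathbb P(N=j)\,dv=G/(j(G-j))$ for $0<j<G$, and $\sum_jj(G-j)/G^3=c_2$. The function $\sigma'$ is even, with
$$\int\sigma'=1,\qquad\int z^2\sigma'=\frac{\pi^2}3,\qquad\int\sigma'^2=\frac16,\qquad\int z^2\sigma'^2=\frac{\pi^2-6}{18}.$$
Hence $\int\mathbb E\gamma\,dv=I_0$, $\int v\,\mathbb E\gamma\,dv=I_1$ and $\int\mathbb E\gamma^2dv=I_2$, which proves (3).

The upper bound in (5) follows from (2). For the lower bound,
$$D_{\rm KL}(\pi_0\|\pi_b)\ge\rho\max_y\theta^\top\Xi(y-\mathbb E_{\pi_0}y)+\log\min_y\pi_0(y).$$
The maximum has a positive expectation that is continuous in $\theta$, and the last term is integrable. □

The squared norm thus has drift $\eta D(\theta)/\rho+O(\rho^{-2})$, where
$$D(\theta)=\big\langle2I_1+\eta I_2\|\xi\|^2\big\rangle_\theta .$$
Without a penalty, this reads
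$$D(\theta)=\underbrace{\eta c_2\langle\delta^2\|\xi\|^2\rangle_\theta}_{\text{sampling noise}}-\underbrace{2c_1\langle\delta M\rangle_\theta}_{\text{base model's skill on ties}}.\tag{7}$$

The sign of $D$ may vary over the sphere. Our main result shows that it suffices to check it on the set $\mathcal C$ of critical points of
$$F(\theta)=\mathbb E\big[c_1R_{y(\theta)}+\beta\ell_{y(\theta)}\big].$$

**Theorem 1** (Stability or Collapse). *Under Assumption 1, the iterates (1) satisfy the following.*

*(a) If $D<0$ on $\mathcal C$, then $\sup_t\mathbb EK(b_t)^q<\infty$ for every $q\ge1$.*

*(b) If $D>0$ on $\mathcal C$, then almost surely $K(b_t)=\Theta(t^{1/3})$, and the policy outputs $y(\theta_t)$ on a fresh prompt with probability $1-O(t^{-1/3})$. In particular, the limit superior of its expected reward is at most $\max_\theta\mathbb ER_{y(\theta)}$, the best reward of the adapter alone.*

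We call training *stable* in case (a), and say that it *collapses* in case (b).

*Proof.* Tie averages are continuous in $\theta$, by rotating the domain of integration and applying dominated convergence. The mean update is exactly $\nabla J(b)$, where
$$J(b)=\mathbb E\big[c_1\mathbb E_{\pi_b}R-\beta D_{\rm KL}(\pi_b\|\pi_0)\big].$$
As $\lambda\to\infty$, $J(\lambda b)$ tends to $F(\theta)$ plus a constant. By (3), its gradient converges locally uniformly away from the origin. So $F$ is $C^1$, with $\nabla F=\langle I_0\xi\rangle_\theta\perp\theta$.

Let $s=-1$ in case (a) and $s=1$ in case (b). By compactness, $sD+\kappa\|\nabla F\|^2>0$ on the whole sphere for some $\kappa>0$. Choose a smooth $\tilde F$ close enough to $F$ in $C^1$ that
$$sD+\kappa\nabla\tilde F^\top\nabla F\ge c>0.\tag{8}$$
Let $W$ be a smooth function equal to $s\kappa\rho\tilde F(\theta)$ for $\rho\ge1$. Set $V=\rho^2+W+C_0$, with $C_0$ large enough that $V\ge1$ and $V\asymp1+\rho^2$.

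The function $W$ is Lipschitz and its Hessian is $O(1/\rho)$. Using the Hessian when $\eta\|Z\|\le\rho/2$, and the Lipschitz bound otherwise, we get for $\rho\ge2$
$$\Delta W=\eta s\kappa(\tilde F\theta+\nabla\tilde F)^\top Z+O(\|Z\|^2/\rho).$$
Since $\Delta\rho^2=2\eta b^\top Z+\eta^2\|Z\|^2$, Proposition 2 yields
$$s\,\mathbb E_t\Delta V=\frac\eta\rho\big(sD+\kappa\nabla\tilde F^\top\nabla F\big)+O(\rho^{-2}),\qquad\mathbb E_t|\Delta V|^q\le C_qV^{-1/2}.$$
Proposition 1(a), with $a_t=V_t^{-1/2}$, and (5) now prove (a).

For (b) we check the escape condition. With positive probability, the rewards allow a group with $g\ne0$. Fix such a group and a unit vector $u\perp b$. At $\Xi=\lambda ug^\top$ we have $h=0$ and $\|Z\|=\lambda\|g\|^2$, which is arbitrarily large. Since $f>0$ and every group has positive probability, $\mathbb P_t(V_{t+1}>2L_1)>0$ at every $b$. This probability is lower semicontinuous in $b$ by Fatou's lemma, so it is bounded below on $\{V\le L_1\}$.

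Proposition 1(b) gives $V_t\ge ct^{2/3}$ eventually. Then $a_t=O(t^{-1/3})$, so also $V_t=O(t^{2/3})$. The claims follow from (4) and (5). □

**Remark 1** (Changing densities). Suppose step $t$ uses a density $f_t$ determined by the past, which obeys the bounds of Assumption 1 and $|f_t-f|\le\epsilon e^{-c_0\|\Xi\|_F}$. The left side of (8) and the escape probability then change by $O(\epsilon)$. For small $\epsilon$, the same proof therefore gives $\sup_t\mathbb E\rho_t\le C$ in case (a), and
$$\mathbb P\big(\rho_t\ge ct^{1/3}\text{ for all }t\ge T\big)\ge1-CT^{-2/3}$$
in case (b). The constants do not depend on the sequence $(f_t)$.

## 5 Critical Ranks

### 5.1 The Sigmoid Layer

A prompt consists of $H$ independent inputs $x_1,\dots,x_H\sim\mathcal N(0,I_k)$. The policy sets bit $i$ to one with probability $\sigma(w_0^\top x_i+b^\top Ax_i)$. The reward is one if every bit equals its label $\mathbf 1\{w_*^\top x_i>0\}$, and zero otherwise.

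**Assumption 2.** *The rows of $A$ are orthonormal. The components $w_0^\perp$ and $w_*^\perp$ orthogonal to these rows are linearly independent.*

**Theorem 2** (Exact Critical Rank). *Under Assumption 2 and with $\beta=0$, put*
$$m=\sqrt{\frac2\pi}\,\frac{(w_0^\perp)^\top w_*^\perp}{\|w_*^\perp\|},\qquad r_c=1+\frac{12G}{G+1}\cdot\frac m\eta .$$
*For every $H$, training is stable if $r<r_c$ and collapses if $r>r_c$. In the second case, the limit superior of the expected reward is almost surely at most*
$$\Big(\frac12+\frac1\pi\arcsin\frac{\|Aw_*\|}{\|w_*\|}\Big)^H.\tag{9}$$

*Proof.* The Gaussian vector $(Ax,w_0^\top x,w_*^\top x)$ is nondegenerate. The joint density of $Ax$, $z=w_0^\top x$ and the label is therefore a Gaussian density times a normal distribution function of a linear form. Assumption 1 follows, taking for each position the measure $Ce^{-cz^2}dz$ times counting measure on the label, with $c$ small and $C$ large.

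Each bit of $y(\theta)$ is correct with probability
$$P(\theta)=\frac12+\frac1\pi\arcsin\frac{\theta^\top Aw_*}{\|w_*\|},$$
and $F=c_1P^H$. Thus $\theta$ is critical exactly when $Aw_*$ is a multiple of $\theta$, possibly zero.

Only pairs differing in a single position $i$ have ties of positive surface measure. Their reward gap vanishes unless the other $H-1$ bits are correct, an independent event of probability $P^{H-1}$. At a critical $\theta$, the tie condition $\theta^\top Ax_i=0$ gives $w_*^\top x_i=(w_*^\perp)^\top x_i$. On the tie, the label is therefore independent of $Ax_i$, which is standard Gaussian on $\theta^\perp$. Given $\delta\ne0$, the means of $\delta M$ and $\delta^2\|\xi\|^2$ are $m$ and $r-1$. By (7),
$$D(\theta)=\frac{HP(\theta)^{H-1}}{\sqrt{2\pi}}\big(\eta c_2(r-1)-2c_1m\big).$$
Since $2c_1/c_2=12G/(G+1)$, Theorem 1 gives the result. □

For a random $A$ with $r\ll k$, $m$ is close to the mean margin of the base model, and (9) is close to the chance level $2^{-H}$. A nearly perfect base model can thus be trained down to guessing. Exact gradient flow never decreases the reward, so it cannot exhibit this loss.

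When the adapter's features are independent of the task, we can also quantify both phases uniformly in the rank.

**Proposition 3** (Size of the Drift). *In Theorem 2, let $H=1$, $Aw_0=Aw_*=0$ and $m>0$. There are constants $c,C$, independent of $r$ and $\eta$, with the following properties.*

*(a) If $\eta r\le c$, every limit point of $\frac1T\sum_{t<T}\mathbb EK(b_t)$ lies in $[c\eta r,C\eta r]$.*

*(b) If $\eta r\ge C$, then $\mathbb E\rho_t^2\ge c\min\{\eta^2rt,(\eta^2rt)^{2/3}\}$ for all $t$.*

*Proof.* Let $\mu=\delta M$, and let $v\sim\mathcal N(0,\rho^2)$ be independent of it. Gaussian integration by parts gives $\mathbb E\,b^\top Z=c_1\rho^2\mathbb E\sigma''(\mu+v)$ and $K=\rho^2\mathbb E\sigma'(\mu+v)$. The variable $\mu+v$ is skew-normal with positive skew, while $\sigma''$ is odd and negative on $(0,\infty)$. So $\mathbb E\sigma''(\mu+v)<0$ for every $\rho$. This function of $\rho$ does not depend on $r$, and (3) gives its behavior at infinity. Splitting $Ax$ along $\theta$ and $\theta^\perp$ for the remaining terms, we obtain, uniformly in $r$,
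$$-\mathbb E\,b^\top Z\asymp\frac{\rho^2}{(1+\rho)^3},\qquad\mathbb E\|Z\|^2\asymp\frac r{1+\rho},\qquad K\asymp\frac{\rho^2}{1+\rho}.$$
The same splitting gives $\mathbb E_t|\Delta\rho^2|^q\le C_q\eta^q/(1+\rho)$ when $\eta r\le1$.

For small $\eta r$, it follows that
$$\mathbb E_t\Delta(1+\rho^2)^3\le-c\eta\rho^2(1+\rho)+C\eta^2r(1+\rho)^3\le-c\eta K+C\eta^2r.$$
Summing gives the upper bound in (a), and also $\mathbb E\rho_T^2=o(T)$. Since $1/(1+\rho)\ge\frac12-\rho^2/(1+\rho)$, we have $\mathbb E_t\Delta\rho^2\ge c\eta^2r-C\eta K$. Summing this gives the lower bound.

For large $\eta r$, we have $\mathbb E_t\Delta\rho^2\ge c\eta^2r/(1+\rho)$. By Jensen's inequality, the increasing sequence $q_t=\mathbb E\rho_t^2$ satisfies $q_t(1+\sqrt{q_t})\ge c\eta^2rt$. This proves (b). □

### 5.2 A Matrix-Valued Softmax Adapter

We now let every prompt use all of $B$. Put $u=Ax$, let the columns of $\Xi\in\mathbb R^{d\times n}$ be prompt-dependent output embeddings, and set
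$$\pi_B(y)\propto\exp\big(\ell_y+(Bu)^\top\Xi y\big).$$
The KL-free update is $B_{t+1}=B_t+\eta Zu^\top$, with $Z$ as in (1) at $b=B_tu$.

**Theorem 3** (Critical Rank with Coupled Rows). *Let $d\ge2$. Suppose $(\ell,R,\Xi)$ satisfies Assumption 1 and its law is invariant under $\Xi\mapsto Q\Xi$ for orthogonal $Q$. Let $u\sim\mathcal N(0,I_r)$ be independent of it. Put*
$$r_c=1+\frac{12G}{G+1}\cdot\frac{\langle\delta M\rangle}{\eta\,\langle\delta^2\|\xi\|^2\rangle},$$
*where the tie averages do not depend on the direction.*

*If $r<r_c$, every moment of $K(B_t)$ is bounded uniformly in time. If $r>r_c$, then almost surely $K(B_t)\ge ct^{1/3}$ eventually, and the policy outputs the adapter's own choice with probability tending to one.*

*Proof.* Let $V=1+\|B\|_F^2$, $\phi(u)=1/(1+\|Bu\|)$ and $a=\mathbb E\phi$. Jensen's inequality gives $2a\ge V^{-1/2}$. Applying Proposition 2 conditionally on $u$,
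$$\mathbb E_t[\Delta V\mid u]=\eta\phi\big(\eta c_2\langle\delta^2\|\xi\|^2\rangle\|u\|^2-2c_1\langle\delta M\rangle\big)+O\big((1+\|u\|^2)\phi^2\big).$$
Gaussian integration by parts gives $\mathbb E\|u\|^2\phi=(r-1)a+\mathbb E\phi^2$. Comparing Gaussian densities gives $\mathbb E\|u\|^q\phi(u)^j\le C_q\mathbb E\phi(2u)^j\le C_q\mathbb E\phi(u)^j$.

We claim that $\mathbb E\phi^2\le Ca/\log\tau$ when $\tau=\|B\|_{\rm op}\ge2$. In singular coordinates, $\|Bu\|^2=\tau^2u_1^2+Y^2$ with $Y\ge0$ independent of $u_1$. If $1+Y\ge\sqrt\tau$, then $\phi^2\le\phi/\sqrt\tau$. Otherwise, integrating over $u_1$ gives $\mathbb E[\phi^2\mid Y]\le C/\tau$ and $\mathbb E[\phi\mid Y]\ge c(\log\tau)/\tau$. This proves the claim.

Consequently $\mathbb E_t|\Delta V|^q\le C_qa$ and, uniformly as $V\to\infty$,
$$\mathbb E_t\Delta V=a\big(\eta^2c_2\langle\delta^2\|\xi\|^2\rangle(r-r_c)+o(1)\big).$$
The escape condition holds as in Theorem 1, after conditioning on $u\neq0$. We apply Proposition 1 with $a_t=2a$. The conclusions follow from (4) and (5), because $\mathbb E\|Bu\|\asymp\|B\|_F$ and $a\to0$ as $V\to\infty$. □

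For example, take $n$ candidate responses with independent $\mathcal N(0,I_d)$ embeddings, independent of $(\ell,R)$. All pairs then have the same tie mass, and $\|\xi\|^2$ has mean $2(d-1)$ on a tie. Hence
$$r_c=1+\frac{6G}{G+1}\cdot\frac{m}{\eta(d-1)},\qquad m=\frac{\sum_{\{y,y'\}}\mathbb E[\delta M]}{\sum_{\{y,y'\}}\mathbb E[\delta^2]}.$$
Here $m$ is the within-prompt regression slope of the base logit on the reward. Above $r_c$, the expected reward tends to that of a uniform guess.

### 5.3 Training Both Factors

We return to the task of Section 5.1. Each step now draws one prompt for each of the $d$ rows and updates both factors with the summed gradient, at the common learning rate $\eta/k$. As in LIKR, $A_0$ has independent unit-variance entries, which we take to be Gaussian. We keep $B_0=0$. Each row has its own non-parallel $w_0$ and $w_*$, whose norms and inner product do not depend on $k$.

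**Theorem 4** (Two-Factor LoRA at Large Width). *Fix $d,r,H,G$ and $\eta$, let $\beta=0$, and let $T_k=o(k^2)$. For a given row, let $K_t$ be its divergence from the reference, and define $r_c$ as in Theorem 2 with $m=\sqrt{2/\pi}\,w_0^\top w_*/\|w_*\|$.*

*(a) If $r<r_c$, then $\limsup_k\sup_{t\le T_k}\mathbb P(K_t>\lambda)\le C/\lambda$ for all $\lambda>0$.*

*(b) If $r>r_c$, then $\liminf_k\mathbb P(K_t\ge ct^{1/3}\text{ for all }T\le t\le T_k)\ge1-CT^{-2/3}$ for all $T\geq1$.*

*Proof.* Replace $A$ by $A/\sqrt k$ and each row $b$ by $\sqrt k\,b$. The rows then follow (1), while
$$\Delta A=\eta k^{-2}\sum_{\text{rows}}b\,(Xg)^\top .$$
In probability, $A_0A_0^\top\to I_r$, $A_0w_0\to0$ and $A_0w_*\to0$. We condition on an $A_0$ close to these limits.

While $A_t$ remains in a small fixed Frobenius ball about $A_0$, the covariance of $(A_tx,w_0^\top x,w_*^\top x)$ remains near its nondegenerate limit. The densities in the proof of Theorem 2 then satisfy Remark 1, and (5) holds uniformly. Consider the process in which $A$ is frozen just before it would leave the ball. Remark 1 proves both claims for this process. It suffices to show that freezing occurs before $T_k$ with vanishing probability.

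Given the prompt, $\mathbb P(g\ne0)\le G\sum_ie^{-|w^\top x_i|}$, where $w=w_0+A^\top b$ has norm at least $\rho/2-C$. Splitting each $x_i$ along $w$ and $w^\perp$ gives
$$\|\mathbb E_tXg\|\le\frac C{1+\rho},\qquad\mathbb E_t\|Xg\|^2\le\frac{Ck}{1+\rho}.$$
Also, (4) gives $\mathbb E\rho_t^2\le Ct$ for every row. Up to time $T_k$, the proposed updates of $A$ therefore have total drift $O(T_k/k^2)$ and total martingale variance $O(T_k^{3/2}/k^3)$. Both tend to zero, and Doob's inequality completes the proof. □

### 5.4 Training with an Explicit KL Penalty

**Theorem 5** (Effect of the Penalty).

*(a) Under Assumption 2, let $H=1$ and $Aw_0=Aw_*=0$. With the penalty $\beta D_{\rm KL}(\pi_b\|\pi_0)$, training is stable for $r<r_c(\beta)$ and collapses for $r>r_c(\beta)$, where*
$$r_c(\beta)=1+\frac2\eta\cdot\frac{c_1m+\beta(\|w_0\|^2+\pi^2/3)}{c_2+\beta c_1m/3+\beta^2(3\|w_0\|^2+\pi^2-6)/18}.$$
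*In particular $\sup_{\beta\ge0}r_c(\beta)<\infty$, so at a fixed learning rate, sufficiently high ranks collapse for every $\beta$.*

*(b) Under Assumption 1 alone, use instead the exact gradient of $\beta D_{\rm KL}(\pi_0\|\pi_b)$, with $\beta>0$. Then training is stable at every rank and learning rate.*

*Proof.* (a) The features are independent of $(\delta,M)$, so $D=(2\,\mathbb EI_1+\eta(r-1)\mathbb EI_2)/\sqrt{2\pi}$ in every direction. Substitute $\mathbb E\delta^2=1$, $\mathbb E\delta M=m$ and $\mathbb EM^2=\|w_0\|^2$, and apply Theorem 1. The denominator equals $\int\mathbb E\gamma^2dv>0$. It is quadratic in $\beta$ while the numerator is linear, so the ratio is bounded.

(b) Now $h=\mathbb E_{\pi_b}y-\mathbb E_{\pi_0}y$, so $\|Z\|\le C\|\Xi\|_F$. By (2), and by (4) applied to the reward term, $\mathbb E\,b^\top Z\le C-\beta K(b)$. For $V=(1+\rho^2)^{1/2}$ we have $|\Delta V|\le\eta\|Z\|$, and concavity gives
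$$\mathbb E_t\Delta V\le\frac{C-2\eta\beta K(b)}{2V}.$$
By (5), this is below a negative constant for large $V$. Proposition 1(a) applies with $a_t=1$. □

The direction of the penalty matters in practice. Differentiating the KL estimator commonly used in GRPO gives the gradient of the forward divergence in expectation (Tang & Munos, 2025). With that penalty, our results have the same pattern as the ablation in LIKR: few trainable directions are stable with or without it, and many are stable only with it.

This agreement is qualitative, since those experiments use deep transformers and AdamW, and we report no new experiments. Kazakov & Javat (2026) also find that larger batches do not prevent their collapse, so sampling noise is unlikely to explain every observed failure.

## 6 Conclusion

In the single-layer models studied here, LoRA can replace the KL penalty up to an explicit rank. Its protection comes from the base model's skill at breaking the adapter's ties, and it ends when sampling noise outweighs that skill. With a frozen down-projection, the policy stays at bounded divergence from the reference below the threshold, in every moment and for all time. Above the threshold, the adapter almost surely overrides the pretrained logits. We leave open the boundary case $r=r_c$, tasks on which $D$ changes sign across $\mathcal C$, adaptive optimizers, and two-factor training beyond $o(k^2)$ steps.
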